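# Exact Best Subset Selection by Alternate Minimization, with a Sublinear Expected Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Di Gangi, Lapucci, Schoen and Sortino minimize an information criterion over subsets of $P$ features, given $N$ observations, by alternating between an $\ell_0$-penalized least squares subproblem and an update of the variance. Their theorem allows a number of subproblems linear in $P$ and a positive optimality gap. We keep the subproblem and change the choice of the variance and the stopping test. The new method always returns a global minimizer, after at most $P+1$ subproblems.

Consider the Gaussian linear model with any fixed design of rank less than $N$, and a penalty $\alpha\ge1$ per feature with $\alpha P\le N$. The expected number of subproblems is then $O((\alpha P)^{1/4}\log P)$. It is $O(\log P)$ if $\alpha P\le\sqrt N$, and $O(1/\epsilon)$ if $\alpha P\le N^{1/2-\epsilon}$. In the same model, the original method is exact with probability $1-O(\alpha P/\sqrt N)$.

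For AIC, BIC and HQIC, still with $\alpha P\le N$, we give lower bounds when $P\gg\sqrt N\log^2N$. On some designs the original method, started from the variance of the full model, fails with probability tending to one. On others, every exact method that uses only the residuals and penalties of the subproblem solutions needs the same expected number of subproblems as ours, up to logarithmic factors.

**Keywords:** MINLP, Linear Regression, Subset Selection, Information Criteria, Smoothed Analysis

## 1 Introduction

In this paper we study two questions about the minimization of information criteria in linear regression. The first is how many penalized least squares problems must be solved to find a global minimizer and certify it. The second is when the simplest scheme, which re-estimates the variance after each fit, is already exact.

### Best subset selection with unknown variance

When the variance is unknown, AIC, BIC and HQIC involve the logarithm of the residual sum of squares. Miyashiro and Takano [11] model the resulting problem as a mixed-integer second order cone program. Stronger conic models are given in [9], and a dedicated branch-and-bound method in [10].

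Decomposition methods solve a sequence of mixed-integer quadratic problems instead. The Newton method of Gómez and Prokopyev [7] is exact and needs at most $P+1$ of them. Worst-case convergence rates for such fractional programming schemes have recently been studied in [15].

The Alternate Minimization (AM) method of Di Gangi et al. [4] uses a particularly simple subproblem, namely plain $\ell_0$-penalized least squares. Their main theorem bounds the number of iterations by the number of penalty values and gives an estimate of the optimality gap. They show by an example that the gap can be positive. In their regression experiments, however, AM is almost always exact, and they report that it usually stops long before the bound is reached.

Exactness alone can be obtained from a linear number of these subproblems, by tracing the whole penalty path as in Eisner and Severance [5] or Haynes, Eckley and Fearnhead [8]. We know of no earlier sublinear bound for an exact method based on this subproblem.

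### Outline of the contributions of this paper

We give a method that is exact on every instance, within the iteration bound of [4]. Under Gaussian errors and $\alpha P\le N$, its expected number of subproblems is governed by $\delta=\alpha P/\sqrt N$ and is $O((1+\sqrt\delta)\log P)$. No condition is placed on collinearity, sparsity or signal strength. The same analysis shows that AM is exact with probability $1-O(\delta)$. For the usual criteria we then prove that the rate $\sqrt\delta$ and the threshold $P\approx\sqrt N$ are both sharp up to logarithms, in the sense made precise in section 5.

Several ingredients have known origins. One of our three selection rules is a discrete form of the envelope methods of Piyavskii [13] and of Breiman and Cutler [3], and its analysis uses the packing argument standard for such methods (see [2]). Our probabilistic estimate belongs to smoothed analysis [14] and resembles the winner gap bounds of Beier and Vöcking [1]. Here only one scalar is treated as random, and its randomness comes from the regression model itself.

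All bounds count subproblems solved to global optimality in exact arithmetic. They are not bounds on running time, and they give no comparison with the single conic models of [9, 11].

Section 2 recalls the problem and the result of [4]. Section 3 presents the method and the main result, which section 4 applies to Gaussian regression. Section 5 contains the lower bounds.

## 2 Best Subset Selection in Linear Regression

We adopt the general setting of [4]. Let $R$ be a convex quadratic function with minimum value $W>0$. Let $g$ be a function whose range $S$ is finite, with $|S|\ge2$. After eliminating the variance from the likelihood, the problem is
$$\min_\beta\ f(\beta)=N\log\big(R(\beta)/N\big)+g(\beta).\tag{1}$$
In regression, $R(\beta)=\|Y-X\beta\|^2$ with $X\in\mathbb R^{N\times P}$, and $g(\beta)=\alpha\|\beta\|_0$. The values $\alpha=2$, $\log N$ and $2\log\log N$ give AIC, BIC and HQIC. An intercept can be treated as a coordinate that $g$ ignores.

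A *call* solves, for a given $\sigma^2>0$, the subproblem
$$\min_\beta\ R(\beta)/\sigma^2+g(\beta).\tag{2}$$
As in [4], we assume that a minimizer exists. The *answer* to the call may be any minimizer.

**Algorithm 1** Alternate Minimization (AM) [4]

1. Choose $\sigma_0>0$.
2. For $k=1,2,\dots$, let $\beta^k$ solve (2) with $\sigma=\sigma_{k-1}$, and set $\sigma_k^2=R(\beta^k)/N$.
3. Return $\beta^k$ as soon as $k\ge2$ and $g(\beta^k)=g(\beta^{k-1})$.

Here the stopping test always compares two subproblem solutions. Proposition 1 of [4] states that AM stops within $|S|$ iterations, up to one final confirming call. It also states that the output $\bar\beta$ satisfies
$$f(\bar\beta)-f(\beta^\star)\le-N\log(1-\eta^2e^{\theta-1})$$
for some $\theta\in(0,1)$, where $\beta^\star$ is optimal and $\eta=(g(\bar\beta)-g(\beta^\star))/N$.

## 3 The Proposed Method

Let $G=\max S-\min S$, and let $\gamma$ be the least distance between two elements of $S$. Set
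$$L=G/\gamma,\qquad H=G/N,\qquad h=\gamma/N .$$
Note that $|S|\le L+1$. The *level* of $\beta$ is $x(\beta)=(g(\beta)-\min S)/N\in[0,H]$. Problem (1) is equivalent to minimizing
$$F(\beta)=\log R(\beta)+x(\beta).$$
Let $r_x$ be the infimum of $R$ on level $x$. Every answer $\beta$ satisfies $R(\beta)=r_{x(\beta)}$.

A call *at $t$* is problem (2) with $N\sigma^2=e^t$. Put $E(u)=e^u-1-u$. The answer to a call at $t$ attains the minimum in
$$\Phi(t)=\min_\beta\{e^{-t}R(\beta)+x(\beta)+t-1\}=\min_\beta\{F(\beta)+E(\log R(\beta)-t)\}.\tag{3}$$
The function $E$ is convex and has its minimum $0$ at $0$. Since $E(u)/u^2$ is increasing,
$$E(-u)\le E(u)\ \ (u\ge0),\qquad E(-u)\ge u^2/e\ \ (0\le u\le1),\qquad E(u)\le1.1u^2\ \ (|u|\le2).$$

AM takes the next variance from the last solution. We take instead the variance that a model of some level not yet excluded would need in order to tie with the best solution found.

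**Algorithm 2** Certified Alternate Minimization

Set $t_1=\log W$. For $k=1,2,\dots$:

1. Make a call at $t_k$, obtaining $\beta^k$ and $\Phi_k=\Phi(t_k)$. Set $U=\min_{i\le k}F(\beta^i)$.
2. For every level $x$, compute $\varphi(x)=\max_{i\le k}\{\Phi_i-E(U-x-t_i)\}$. The level is *open* if $\varphi(x)<U$, and *closed* otherwise.
3. If no level is open, return an answer attaining $U$.
4. Choose an open level $x$ as follows: one minimizing $\varphi$ if $k\equiv1\pmod 3$, the largest if $k\equiv2$, the smallest if $k\equiv0$.
5. Set $t_{k+1}=U-x$.

The probabilistic statements use the following hypothesis, which we verify for Gaussian regression in section 4.

**Assumption 1** *The penalty $g$ is fixed and $G\le N$. The function $R=W+q$ is random and, conditionally on the function $q$, the variable $\log W$ has a density bounded by a constant $\rho\ge1$. We write $\delta=\rho G/N$.*

**Proposition 1** *Let $T$ be the number of calls made by Algorithm 2.*

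*(a) On every instance, Algorithm 2 returns a global minimizer of (1), and $T\le|S|$.*

*Under Assumption 1, the following properties also hold.*

*(b) For an absolute constant $C$,*
$$\mathbb E\,T\le C\left(1+\frac{\log(2L)}{\log(1+\delta^{-1/2})}\right).$$

*(c) With probability at least $1-1200\,\delta$, Algorithm 1 returns a global minimizer from every starting value $\sigma_0$.*

*(d) For every integer $k\ge1$, with probability at least $1-1200\,\delta L^{1/k}$, Algorithm 1 started from $\sigma_0^2=W/N$ returns a global minimizer after at most $k+1$ calls.*

*Proof of (a).* Optimality of $\beta^i$ in its subproblem gives, for all levels $x$,
$$r_x\ge\ell_i(x):=R(\beta^i)+e^{t_i}\big(x(\beta^i)-x\big).\tag{4}$$
Expanding $E$ shows that $x$ is closed if and only if $\ell_i(x)\ge e^{U-x}$ for some $i\le k$. Hence a closed level contains no $\beta$ with $F(\beta)<U$, and it stays closed as $U$ decreases. In particular, the output is optimal.

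It remains to show that each call closes a new level. The first call closes $x(\beta^1)$. Consider a later call at $t=U-x$, with answer $\beta$. If $F(\beta)\ge U$, then $\Phi(t)\ge U$, and $x$ becomes closed. If $F(\beta)<U$, then $x(\beta)$ was open, and it becomes closed because $\ell(x(\beta))=R(\beta)=e^{F(\beta)-x(\beta)}$ for the new function $\ell$ in (4). ∎

For the other properties, assume $H\le1$. Let $F^\star$ be the optimal value and $x^\star$ an optimal level, and put $t^\star=\log r_{x^\star}$ and $\Delta=U-F^\star$. Define the condition number
$$\kappa=\max_{x\ne x^\star}\frac{(x-x^\star)^2}{\log r_x+x-F^\star}\in(0,\infty].$$
Write $\bar\kappa=\max\{\kappa,1\}$ and $\chi(\kappa)=1/\log(1+\kappa^{-1/2})$.

Let $w=\log W$. Inserting a minimizer of $R$ in (3) gives $\Phi(w)\le w+H$. Therefore $U$, $F^\star$ and $t^\star$ lie in $[w,w+H]$. Every call of Algorithm 2 thus has $|t-w|\le H$, and its offset $d=t-t^\star$ lies in $[-2H,H]$.

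**Lemma 1** *Let $\kappa<\infty$, and let $\beta$ answer a call at $t=t^\star+d$ with $d\le1$. Put $\eta=x(\beta)-x^\star$, $z=\log R(\beta)-t^\star$ and $D=F(\beta)-F^\star$. Then*
$$\max\{|\eta|,|z|,D\}\le5\kappa|d|.\tag{5}$$
*If also $d\ge-2$, then*
$$\Phi(t)-F^\star\ge d^2/(30\bar\kappa).\tag{6}$$

*Proof* Comparing $\beta$ with an optimal solution in the subproblem gives $e^{z-d}+\eta\le e^{-d}$. Since $e^z\ge1+z$ and $D=z+\eta\ge0$, we obtain
$$-\eta\le z\le-\eta e^d .$$
Hence $|z|\le e|\eta|$ and $D\le|\eta||e^d-1|$. Combined with $\eta^2\le\kappa D$, this yields $|\eta|\le\kappa|e^d-1|$ and $D\le\kappa(e^d-1)^2$. Now (5) follows from $|e^d-1|\le(e-1)\min\{|d|,1\}$.

For (6), use $\Phi(t)-F^\star=D+E(z-d)$. If $|z|\le|d|/2$, then $E(z-d)\ge E(-|d|/2)\ge d^2/(4e)$. Otherwise $D\ge\eta^2/\kappa\ge d^2/(4e^2\kappa)$. ∎

By (5), a call with $5\kappa|d|<h$ returns a point of level $x^\star$. That point is optimal, so the call makes $\Delta=0$ and closes $x^\star$.

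**Lemma 2** *If $H\le1$, then $T\le C\big(1+\chi(\kappa)\log(2L)\big)$ for an absolute constant $C$.*

*Proof* Let $d_i$ and $z_i$ denote the quantities of Lemma 1 for call $i$. We distinguish two cases.

*Case $\kappa\le1/500$.* Put $\theta=5\kappa$. After a call $k\equiv1\pmod3$, let
$$\zeta=\Delta+\max\{|x-x^\star|:x\text{ open}\}\le2H.$$
All later calls have $|d|\le\zeta$. By (5), they have $|z|\le\theta\zeta$, and $\Delta\le\theta\zeta$ holds from call $k+1$ on.

Suppose that $x^\star+\eta$ is still open after call $k+3$. Let $\Delta'$ be the value of $\Delta$ at that time, and put $d'=\Delta'-\eta$. For every $i\le k+3$,
$$E(d'-d_i)>\Phi_i-U\ge\Phi_i-F(\beta^i)=E(z_i-d_i).\tag{7}$$

Call $i=k+2$ uses the largest open level $x^\star+\eta_0$. Thus $\eta\le\eta_0$ and $d_i=\Delta-\eta_0$ with $0\le\Delta\le\theta\zeta$, and so $d'\ge d_i-\theta\zeta$. If $d_i\ge-2\theta\zeta$, then $\eta\le\eta_0\le3\theta\zeta$. Otherwise $z_i-d_i>\theta\zeta$, so $E\le E(z_i-d_i)$ on $[-\theta\zeta,z_i-d_i]$. Then (7) forces $d'>z_i$, whence $\eta\le2\theta\zeta$.

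Call $i=k+3$ uses the smallest open level, so $d'\le d_i$. By (7), $d'$ does not lie between $z_i$ and $d_i$. Hence $d'\le z_i$, and $-\eta\le\theta\zeta$.

Three calls therefore replace $\zeta$ by at most $4\theta\zeta=20\kappa\zeta\le\zeta/(1+\kappa^{-1/2})$. After at most $1+\chi(\kappa)\log(2L)$ such cycles we have $\zeta<h$. At that point only $x^\star$ can be open, and one more call closes it.

*Case $\kappa>1/500$.* Here $\chi(\kappa)\ge\sqrt\kappa\ge\sqrt{\bar\kappa}/23$. If $\kappa\ge L^2$, the claim follows from $T\le L+1$. Assume then that $\kappa<L^2$.

Consider a call $j$ whose level $x$ minimizes $\varphi$ among the open levels, and hence among all levels. By (3), $\Phi_i\le F^\star+E(-d_i)$ for all $i$. Moreover
$$E(-d_i)-E(\Delta-d_i)=\Delta-e^{-d_i}(e^\Delta-1)\le(1-1/e)\Delta .$$
It follows that $\varphi(x)\le\varphi(x^\star)\le F^\star+(1-1/e)\Delta$. For $i<j$ we have $\Delta\le\Phi_i-F^\star$, and so
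$$E(t_j-t_i)\ge\Phi_i-\varphi(x)\ge(\Phi_i-F^\star)/e .$$
Together with (6) and $|t_j-t_i|\le2$, this gives
$$|d_j-d_i|\ge|d_i|/(10\sqrt{\bar\kappa}).$$
Thus two calls chosen by this rule on the same side of $t^\star$ have distances from $t^\star$ whose ratio is at least $1+1/(10\sqrt{\bar\kappa})$.

At most one call has $|d|<h/(5\bar\kappa)$. Indeed, after such a call $\Delta=0$ and $x^\star$ is closed, so all later calls have $|d|\ge h$. The other calls have $h/(5\bar\kappa)\le|d|\le2H$, and the ratio of these limits is at most $10L^3$. The rule is therefore used $O(\sqrt{\bar\kappa}\log(2L))$ times. It accounts for every third call, which proves the claim. ∎

**Lemma 3** *Under Assumption 1, $\mathbb P(\kappa\ge v)\le240\,\delta/v$ for every $v>0$.*

*Proof* By continuity of the bound, it suffices to treat the event $\kappa>v$. We may assume $v\ge22H$, since otherwise the bound exceeds $1$.

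Fix $q$, and let $q_x$ be its infimum on level $x$. The optimal level minimizes $J_x(W)=(W+q_x)e^x$. These functions are affine in $W$, with distinct slopes. Hence the optimal level is a nonincreasing step function $\xi(w)$ of $w=\log W$, and it is unique except at finitely many $w$. The measure $\mathfrak m=-d\xi$ has mass at most $H$.

Take a nonexceptional $w$ with $\kappa>v$, and put $x^\star=\xi(w)$. Some level $x=x^\star+\eta$ has $\log(J_x/J_{x^\star})<\eta^2/v\le1$. Since $J_{x^\star}\le We^H\le eW$,
$$J_x(W)-J_{x^\star}(W)\le2eW\eta^2/v .$$
Let $W'=W(1-11\eta/v)$, $w'=\log W'$ and $x'=\xi(w')$. Then $|w'-w|\le22|\eta|/v$. The inequality $J_{x'}(W')\le J_x(W')$ gives
$$\frac{11\eta W}{v}(e^x-e^{x'})\le J_x(W)-J_{x'}(W)\le\frac{2eW\eta^2}{v}.$$
Thus $\operatorname{sgn}(\eta)(e^x-e^{x'})\le|\eta|/2$, whereas $\operatorname{sgn}(\eta)(e^x-e^{x^\star})\ge|\eta|$. We conclude that
$$|\xi(w')-\xi(w)|\ge\frac{|\eta|}{2e}>\frac v{120}\,|w'-w| .$$

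Consequently $w$ lies in an open interval $I$ with $\mathfrak m(I)>(v/120)|I|$. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. So the union of all such intervals has Lebesgue measure at most $240H/v$; this is the Hardy–Littlewood maximal inequality. Multiplying by the density bound $\rho$ completes the proof. ∎

*Proof of Proposition 1 (b)–(d).*

(b) Concavity of the logarithm gives $\chi(\kappa)\le\chi(\delta)\max\{1,\sqrt{\kappa/\delta}\}$. By Lemma 3,
$$\mathbb E\sqrt{\kappa/\delta}\le\int_0^\infty\min\{1,240/u^2\}\,du=2\sqrt{240}.$$
Taking expectations in Lemma 2 proves the bound.

(c) We may assume $\delta<1/1200$, so that $H<1/2$. By Lemma 3, it suffices to prove the claim when $5\kappa<1$.

By (3), consecutive iterates satisfy
$$F(\beta^{k+1})+E\big(\log R(\beta^{k+1})-\log R(\beta^k)\big)\le F(\beta^k).$$
So $F$ decreases strictly until the level repeats, and the algorithm stops. Its last two answers have the same level, and hence the same residual. The output $\bar\beta$ therefore answers a call at $t=\log R(\bar\beta)$.

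Comparison with a minimizer of $R$ gives $1\le W/R(\bar\beta)+H$. Thus $R(\bar\beta)\le2W$ and $d\le\log2$. Since $z=d$ for this call, (5) implies $d=0$ and then $\eta=0$. So $\bar\beta$ is optimal.

(d) Outside an event of the stated probability, $(5\kappa)^k<1/L$. The first call has $|d_1|\le H$, and $d_{i+1}=z_i$. By (5), the $k$-th answer has $|\eta|\le(5\kappa)^kH<h$, so it is optimal. The next call has $d=0$ and returns the same level. If the algorithm stops earlier, its last call has $z=d$, and the output is optimal by (5). ∎

## 4 Application to Gaussian Regression

Assumption 1 holds in the model from which the information criteria are derived, even when the mean is moderately misspecified.

**Corollary 1** *Let $X$ be any fixed design of rank less than $N$, with $P\ge2$ penalized columns. Let $g=\alpha\|\beta\|_0$ with $\alpha\ge1$ and $\alpha P\le N$. Let $Y\sim\mathcal N(\mu,\sigma^2I_N)$, and suppose that the squared distance from $\mu$ to the column space of $X$ is at most $10N\sigma^2$. Then Proposition 1 holds with $L=P$ and $\delta=\alpha P/\sqrt N$. In particular,*
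$$\mathbb E\,T=O\big((1+\sqrt\delta)\log P\big)=O\big((\alpha P)^{1/4}\log P\big).$$
*If $\alpha P\le N^{1/2-\epsilon}$ with $\epsilon>0$, then $\mathbb E\,T=O(1/\epsilon)$. All implied constants are absolute.*

*Proof* Let $\Pi$ be the projection onto the column space of $X$. Then $W=\|(I-\Pi)Y\|^2$ is independent of $q(\beta)=\|\Pi Y-X\beta\|^2$. The variable $W/\sigma^2$ is chi-square with $\nu\le N$ degrees of freedom and noncentrality $\vartheta\le10N$. It is therefore a mixture of central chi-square variables with $\nu+2J$ degrees of freedom, where $J$ is Poisson with mean $\vartheta/2$.

The logarithm of a central chi-square variable with $2a$ degrees of freedom has density at most $a^ae^{-a}/\Gamma(a)$. By Stirling's inequality, this is at most $\sqrt{a/(2\pi)}$. Jensen's inequality then bounds the density of $\log W$ by $\sqrt{(\nu+\vartheta)/(4\pi)}\le\sqrt N$. So we can take $\rho=\sqrt N$.

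The stated rates follow from $\chi(\delta)\le1+\sqrt\delta$ and $\delta\le\sqrt{\alpha P}$, and in the last case from $\chi(\delta)\le2/(\epsilon\log N)$. ∎

In the autoregressive application of [4] the design depends on the errors, and we do not claim Assumption 1 there.

## 5 Lower Bounds

In this section $g=\alpha\|\beta\|_0$, there is no intercept, $P<N$ and $\alpha P\le N$. We index levels by the number of features, writing $h=\alpha/N$ and
$$r_k=\min\{R(\beta):\|\beta\|_0\le k\},\qquad Q_k=r_k-W,\qquad F_k=\log r_k+hk .$$

A *value method* knows $N$, $P$, $\alpha$ and $W$. It makes calls adaptively and sees only the values of $R$ and $g$ at each answer. It must output the optimal value of (1) on every instance, whichever minimizers are returned. It may be randomized, provided that it never errs. Algorithm 2 is a value method.

**Proposition 2**

*(a) For all such $N$, $P$ and $\alpha>0$, there is an instance on which every value method needs at least $P/2$ calls.*

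*Now let $N\to\infty$, with $2\le\alpha\le\log N$, $\alpha P\le N$ and $P/(\sqrt N\log^2N)\to\infty$. There is an absolute constant $c>0$ for which the following hold, with $Y\sim\mathcal N(X\beta^\circ,I_N)$.*

*(b) For suitable $X$ and $\beta^\circ$, with probability tending to one, Algorithm 1 started from $\sigma_0^2=W/N$ returns a point $\bar\beta$ with*
$$f(\bar\beta)-\min f\ge c\,P^2/(N\log^4N).$$

*(c) For suitable $X$ and $\beta^\circ$ and all large $N$, with probability at least $1/2$, every value method needs at least $c\,(P/\sqrt N)^{1/2}/\log N$ calls.*

Property (a) shows that the worst-case bound $P+1$ is optimal up to a factor of about two. Property (c) matches Corollary 1 within a factor $O(\sqrt\alpha\log^2N)$. The proof uses two lemmas.

**Lemma 4** *Let $I\subseteq\{0,\dots,P-1\}$ consist of consecutive integers, and let $\tau\ge0$. Suppose that $F_k\le F^\star+\tau$ and $e^{F^\star-hk}>W$ for all $k\in I$. Then every value method makes at least $|I|/(2+4\sqrt\tau/h)$ calls.*

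*Proof* Let the $i$-th answer have $k_i$ nonzero entries, and put $\ell_i(k)=r_{k_i}+e^{t_i}h(k_i-k)$. As in (4), $\ell_i(k)\le r_k$ for all $k$. Say that call $i$ *covers* $k$ if $\ell_i(k)\ge e^{F^\star-hk}$.

Suppose that some $k\in I$ is never covered. Choose $r'<e^{F^\star-hk}$ larger than $W$ and than every $\ell_i(k)$. Replace $r_k$ by $r'$, and let $\tilde r$ be the greatest convex minorant of the resulting sequence. It is nonincreasing, and $\tilde r_P=W$.

The sequence $\tilde r$ is realized by the design made of the first $P$ unit vectors, with $Y_j^2=\tilde r_{j-1}-\tilde r_j$ for $j\le P$, $Y_{P+1}^2=W$, and all other entries zero. Each $\ell_i$ lies below $\tilde r$ and touches it at $k_i$. Since $\ell_i$ is strictly decreasing, the fit on the first $k_i$ columns has exactly $k_i$ nonzero entries. Thus all the observed values are valid answers for the new instance. Its optimal value is smaller than $F^\star$, which contradicts the correctness of the method. So every $k\in I$ is covered.

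The set covered by one call is an interval, because $\ell_i(k)-e^{F^\star-hk}$ is concave in $k$. If it contains $k-a$ and $k+a$, both in $I$, then
$$r_k\ge\ell_i(k)\ge e^{F^\star-hk}\cosh(ah).$$
Since $ah\le1$, we get $\tau\ge\log\cosh(ah)\ge(ah)^2/4$. One call therefore covers at most $2+4\sqrt\tau/h$ elements of $I$. ∎

Gaussian noise perturbs the numbers $Q_k$ as well as $W$, and could destroy a hard instance. The next lemma builds designs on which these numbers are almost deterministic. It combines forcing coordinates, as in the hardness proof of Natarajan [12], with the pairwise independence argument used for random lattice coverings [6].

For large $P$, put
$$n=\lfloor P/(20\log_2P)\rfloor,\qquad m=\lfloor P/5\rfloor,\qquad k_0=2m,\qquad p=k_0+n\le P/2 .$$

**Lemma 5** *Let $M>0$. Let $b_0>\dots>b_K=1$ satisfy $b_{j-1}-b_j\ge1$ and $b_0\le n/(100\log P)$. There are a matrix $X\in\mathbb R^{p\times P}$ of rank $p$ and a vector $\mu\in\mathbb R^p$ such that, for $Y\sim\mathcal N(\mu,I_p)$, with probability $1-O(1/P)$,*
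$$Q_k>M\quad(k<k_0),\qquad|Q_{k_0+j}-b_j|\le1/2\quad(0\le j\le K).$$

*Proof* We first analyze an auxiliary random problem in $\mathbb R^n$, and then embed it in a regression problem. Note that $K\le b_0\le n/2$. We write $[l]=\{1,\dots,l\}$.

*Parameters.* Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and put
$$\pi_j(b)=\omega_{n-j}(\sqrt b/P)^{n-j},\qquad m_j=\lceil-\log_2\pi_j(b_j)\rceil\ge0 .$$
Then $1\le2^{m_j}\pi_j(b_j)<2$. The unit ball contains a cube of side $1/P$, so $m_K\le2n\log_2P+1$. For $d\le n$ we have $\omega_{d+1}/\omega_d=\int_{-1}^1(1-t^2)^{d/2}dt\ge1/P$. Therefore
$$\frac{\pi_{j-1}(b_{j-1})}{\pi_j(b_j)}\ge(1+1/b_0)^{n/4}P^{-2}\ge P^{10.5},\qquad\text{and so}\qquad2^{m_j-m_{j-1}}\ge P^{10}.\tag{8}$$

*The auxiliary problem.* Let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$, and let $\mathcal U_l=\operatorname{span}(u_1,\dots,u_l)$. For $i\le m_K$, put $l(i)=\min\{l:i\le m_l\}$. Draw independently:

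- $a_0,\dots,a_{m_K}$, uniform on $[0,P)^n$;
- $c_i$, standard Gaussian in $\mathcal U_{l(i)}$, for $i\le m_K$;
- $z_1,\dots,z_m$ and $\varepsilon$, standard Gaussian in $\mathbb R^n$.

For a large constant $A$, define $v_1,\dots,v_m$ as follows. For $i\le m_K$, let $v_i=a_i+Ac_i$. The next $n\lceil\log_2P\rceil$ vectors are the *lattice vectors* $-2^sPu_l$, with $l\le n$ and $0\le s<\lceil\log_2P\rceil$. The remaining ones are zero. This is possible because $m_K+n\lceil\log_2P\rceil\le m$. Let $y=\varepsilon-a_0-P\mathbf 1$.

A *configuration* consists of sets $I\subseteq J\subseteq[m]$ and $\Lambda\subseteq[K]$, and of bits $x_i\in\{0,1\}$ for $i\notin I$. Its *size* is $j=|I|+|J|+|\Lambda|$. Its *value* is
$$\operatorname{dist}\Big(y-\sum_{i\notin I}x_iv_i,\ V\Big)^2,\qquad V=\operatorname{span}\{u_l\ (l\in\Lambda),\ v_i\ (i\in I),\ z_i\ (i\in J)\}.$$
Let $Q'_j$ be the least value among configurations of size $j$. We claim that, for large $A$, with probability $1-O(1/P)$,
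$$|Q'_j-b_j|\le1/4\qquad(0\le j\le K).\tag{9}$$

*Upper bound in (9).* Take $I=J=\emptyset$ and $\Lambda=[j]$. Use only the first $m_j$ vectors $v_i$ and the lattice vectors. All the vectors $c_i$ involved lie in $V=\mathcal U_j$.

Given $\varepsilon$, the $2^{m_j}$ points $a_0+\sum_{i\le m_j}x_ia_i+P\mathbf 1-\varepsilon$ are uniform and pairwise independent modulo $P\mathbb Z^n$. Except with probability $O(1/P)$, we have $\|\varepsilon\|_\infty\le P$. The points then lie in $[0,(m+3)P]^n$, so the lattice vectors can cancel a nearest point of $P\mathbb Z^n$.

Count the points whose last $n-j$ coordinates lie within distance $\sqrt{b_j+1/4}$ of $P\mathbb Z^{n-j}$. This count has mean
$$2^{m_j}\pi_j(b_j+1/4)\ge\big(1+1/(4b_0)\big)^{n/4}\ge P^3,$$
and its variance is at most its mean. So it vanishes with probability at most $P^{-3}$. A union bound over $j$ gives the upper bound.

*Lower bound in (9).* For a configuration of size $j\le K$, let $l$ be the largest $l(i)$ among the indices $i\in[m_K]\setminus I$ with $x_i=1$. Put $l=0$ if there is no such index.

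Suppose first that $|\Lambda\cap[l]|+|I|<l$. Then some unit vector $v\in\mathcal U_l$, depending only on $(v_i)_{i\in I}$, is orthogonal to
$$V_1=\operatorname{span}\{u_{l'}\ (l'\in\Lambda),\ v_i\ (i\in I)\}.$$
Let $v'$ be the projection of $v$ onto $V^\perp$. Since the $z_i$ are independent Gaussian vectors, $\|v'\|>0$ almost surely, and its conditional law depends only on $\dim V_1$ and $|J|$.

Let $i\notin I$ be an index attaining $l$, and condition on everything except $c_i$. The inner product of $v'$ with $y-\sum_{i'\notin I} x_{i'}v_{i'}$ is Gaussian, with standard deviation at least $A\langle v,v'\rangle=A\|v'\|^2$. Hence the value tends to infinity in probability as $A\to\infty$. Fix $A$ so large that, with probability at least $1-1/P$, all configurations of this kind have value above $b_0$.

For every other configuration, $s:=j-l\ge|J|+|\Lambda\setminus[l]|$. Each of the sets $I$, $J$, $\Lambda\setminus[l]$ and $[l]\setminus\Lambda$ then has at most $s$ elements. For given $j$ and $s$, there are thus at most $P^{4s}$ choices of $(I,J,\Lambda)$, and at most $2^{m_{j-s}}$ choices of the bits with index in $[m_K]$.

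Fix such a choice, and condition on everything except $a_0$. Delete the coordinates in $\Lambda$, which does not change distances to $V$. The image of $V$ lies in a subspace of dimension $s'=|I|+|J|\le2s$. All translates of $[0,P)^{n-|\Lambda|}$ by sums of lattice vectors lie in one cube of diameter at most $P^3/2$, and distinct translates are disjoint.

The part of that cube within distance $\sqrt b$ of an affine subspace of dimension $s'$ has volume at most $P^{3s'}\omega_{n-j}b^{(n-j)/2}$. We divide by $P^{n-|\Lambda|}=P^{n-j+s'}$. The probability that some choice of the remaining bits gives value at most $b$ is then at most $P^{4s}\pi_j(b)$.

By (8), the probability that one of these configurations of size $j$ has value at most $b_j-1/4$ is bounded by
$$\sum_{s=0}^jP^{8s}2^{m_{j-s}}\pi_j(b_j-1/4)\le4\big(1-1/(4b_0)\big)^{n/4}\le4P^{-6}.$$
A union bound over $j$ completes the proof of (9).

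*The design.* Write $\mathbb R^p=\mathbb R^{2m}\times\mathbb R^n$, and let $\mathbf e_i,\mathbf e_i'$ ($i\le m$) be the standard basis of the first factor. For a large constant $B$ and each $i\le m$, take the two pairs of columns
$$\{(B^2\mathbf e_i,0),\ (B^2\mathbf e_i,\ Bz_i+v_i)\},\qquad\{(B^2\mathbf e'_i,0),\ (B^2\mathbf e'_i,\ -Bz_i)\}.$$
Add the columns $(0,u_l)$ for $l\le K$, and then zero columns up to a total of $P$. The rank is $p$, because the $v_i$ span $\mathbb R^n$. Let
$$\mu=\Big(B^2\sum_i(\mathbf e_i+\mathbf e'_i),\ -a_0-P\mathbf 1\Big),\qquad Y=\mu+(\varepsilon',\varepsilon),$$
where $\varepsilon'$ is an independent standard Gaussian vector.

Let $B\to\infty$. If a set of columns misses a pair entirely, its residual tends to infinity. This covers all sets with fewer than $k_0$ columns.

Now take $k_0+j$ nonzero columns that meet every pair, with $j\le K$. Let $J$ be the set of indices $i$ with at least three of their four columns present. Let $I$ be the set of those with all four, and let $\Lambda$ record the columns $(0,u_l)$ that are present. Then $j=|I|+|J|+|\Lambda|$.

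Pick one available column from each pair. For $i\in I$, pick the two first columns. For $i\in J\setminus I$, pick either the two first or the two second columns; one of these options is available. Subtracting the picked columns from $Y$ leaves
$$\Big(\varepsilon',\ y-\sum_{i\notin I}x_iv_i+B\sum_{i\notin J}\lambda_iz_i\Big),\qquad x_i\in\{0,1\},\quad\lambda_i\in\{0,\pm1\}.$$

The span of the chosen set is the span of the picked columns plus $\{0\}\times V_B$. Here $V_B$ is obtained from $V$ by replacing some of the generators $z_i$, $i\in J\setminus I$, with $z_i+v_i/B$. Almost surely, the $z_i$ with $i\in J$ are linearly independent modulo $V_1$. So the span converges to $\mathbb R^{2m}\times V$.

If some $\lambda_i\ne0$, then $\sum\lambda_iz_i\notin V$ almost surely, and the residual tends to infinity. Otherwise the residual tends to the value of the configuration. Conversely, every configuration arises from some set of columns. Hence $Q_{k_0+j}\to Q'_j$ almost surely.

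For large $B$, the conclusion thus holds with probability $1-O(1/P)$ over the design, the mean and the noise together. By Fubini's theorem, it holds for some fixed $X$ and $\mu$. ∎

*Proof of Proposition 2.*

(a) The convex sequence $r_k=We^{h(P-k)}$ is realized by an orthogonal design, as in the proof of Lemma 4. All the $F_k$ are equal. Apply Lemma 4 with $\tau=0$ and $I=\{0,\dots,P-1\}$.

For (b) and (c), put
$$K=\lfloor n/(400\,\alpha\log P)\rfloor,\qquad\Gamma=hK,\qquad\nu=N-p\ge3N/4 .$$
Then $\Gamma$ has order $P/(N\log^2N)$, so $\Gamma\to0$ and $\sqrt N\,\Gamma\to\infty$. Both sequences $(b_j)$ used below have steps of at least $\nu h\ge1$, and both satisfy $b_0\le1+2\alpha K$. So Lemma 5 applies.

We use it with $M=10N$ and append $\nu$ zero rows to $X$ and $\mu$. Then $\mu=X\beta^\circ$ for some $\beta^\circ$, and $W=\nu(1+\zeta)$ is chi-square with $\nu$ degrees of freedom. We work on the event of Lemma 5, with $W\le2N$. By comparison with $k_0$, no $k<k_0$ is optimal, and no call with $e^t\le2N$ returns fewer than $k_0$ features.

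(b) Let $\lambda=\nu h(1+\Gamma/4)$ and $b_j=1+(K-j)\lambda$. By Chebyshev's inequality, $\zeta=o(\Gamma)$ with probability tending to one. We show by induction that every call has $s:=e^t\le\nu(1+\Gamma/8)$. This holds for the first call, where $s=W$.

The answer $\beta$ minimizes $R+hs\|\beta\|_0$. If it has at least $k_0+K$ features, then $R(\beta)\le W+3/2$ and $F(\beta)\ge\log W+hk_0+\Gamma$.

Otherwise it has $k_0+K-i$ features, with $1\le i\le K$. Comparison with $k_0+K$ gives
$$i\lambda+1/2\le R(\beta)-W\le3/2+ihs .$$
Since $\lambda-hs\ge\nu h\Gamma/8$, it follows that $ih\le8/(\nu\Gamma)=o(\Gamma)$. Using $\lambda\ge hW$, we get
$$F(\beta)\ge\log W+hk_0+\Gamma+\log(1+ih)-ih\ge\log W+hk_0+\Gamma-o(\Gamma^2).$$

In both cases $R(\beta)\le\nu(1+o(\Gamma))$, which completes the induction. On the other hand,
$$F^\star\le F_{k_0}\le\log W+hk_0+\log\Big(1+\frac{b_0+1/2}{W}\Big)=\log W+hk_0+\Gamma-\frac{\Gamma^2}4+o(\Gamma^2).$$
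For large $N$, every answer therefore has $f(\beta)-\min f\ge N\Gamma^2/5$.

(c) Let $b_j=1+\nu(e^{h(K-j)}-1)$. With probability at least $3/4$, we have $|\zeta|\le3/\sqrt\nu$. Then, for $0\le j\le K$,
$$F_{k_0+j}=\log\nu+hk_0+\Gamma+\log\big(1+\zeta e^{-h(K-j)}+O(1/N)\big).$$
These values differ from one another by $O(\Gamma/\sqrt N)$. For $k>k_0+K$,
$$F_k\ge\log W+hk_0+\Gamma\ge F_{k_0+K}-O(1/N).$$
Hence $F_{k_0+j}\le F^\star+\tau$ for all $j\le K$, with $\tau=O(\Gamma/\sqrt N)$.

For $j\le K/2$, we also have $F^\star-h(k_0+j)\ge\log W+\Gamma/2-\tau>\log W$. By Lemma 4, the number of calls is at least a constant times
$$\min\{K,\ \Gamma/\sqrt\tau\}\ \ge\ c'\min\{K,\ (\sqrt N\,\Gamma)^{1/2}\},$$
for an absolute $c'>0$. Finally, $1\le\sqrt N\,\Gamma\le K$ for large $N$, and $(\sqrt N\,\Gamma)^{1/2}$ has order $(P/\sqrt N)^{1/2}/\log N$. ∎

## 6 Conclusions

With a different choice of the variance and a different stopping test, the decomposition of [4] becomes exact without any increase in its iteration bound. Under Gaussian errors and $\alpha P\le N$, the expected number of subproblems is $O((1+\sqrt\delta)\log P)$, where $\delta=\alpha P/\sqrt N$, for every design of rank less than $N$. For the usual criteria, no value method improves on this over all designs by more than logarithmic factors. The original method is exact with high probability when $\alpha P=o(\sqrt N)$, and it can fail once $P\gg\sqrt N\log^2N$.

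The designs behind the probabilistic lower bounds are rank deficient and badly scaled, so better bounds may hold for well-conditioned data. Closing the logarithmic gaps, extending the probabilistic analysis to autoregressive models, and testing Algorithm 2 numerically are left open.
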